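# The Longest-Lived Quantum Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Lässig's birth-death formulation of evolutionary game theory, the coexistence of $s$ phenotypes decays at a rate $|E^*|\approx\exp(-\lambda n^*S)$, where $n^*$ is the population size and $\lambda$ the game coupling. We determine how large the barrier $S$ can be. We consider matrix games with payoffs in $[-1,1]$, birth and death rates of order one, and the limit $n^*\to\infty$ at fixed $s$ and $\lambda$. For large $s$, every such game has $S\le Cs^{-3/2}(\log s)^{5/2}$, whatever its classical dynamics. For every $\epsilon>0$ and all sufficiently large $s$, we construct a game with $S\ge s^{-3/2-\epsilon}$. Symmetric payoff matrices cannot exceed order $s^{-2}$.

## I. Introduction

Frequency-dependent selection can keep many phenotypes together forever in an infinite population [1]. In a finite population, one of them is eventually lost by chance. Lässig [2] described this by writing the Master equation of a game as an imaginary-time Schrödinger equation. Its leading eigenstate in the coexistence region defines the *quantum Nash equilibrium*, a quasi-stationary distribution. The eigenvalue $E^*<0$ gives the rate at which coexistence is lost. For the hawk-dove game at strong coupling, he found extinction currents that depend exponentially on $\lambda n^*$.

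The coefficient in this exponent is the *extinction barrier*. It has since been computed for two-strategy games by WKB methods [3,4]. Exponentially long lifetimes have been proved for general interior attractors [5] and for symmetric competition with a continuum of traits [6]. For many types, the familiar barriers are quadratic in the abundance of the type that is lost. This is the behavior of the overdominance model of population genetics [7], and of a recent mean-field theory of random ecosystems [8]. With $s$ phenotypes, it suggests a barrier of order $s^{-2}$.

Here we ask how far the lifetime can be extended by choosing the payoff matrix. The largest barrier turns out to be $s^{-3/2+o(1)}$. To our knowledge, neither the upper nor the lower bound has appeared before. The upper bound has to cover cycles and chaos, in which a rare phenotype may be abundant for short periods. The lower bound requires a game that protects all its phenotypes better than self-limitation can.

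Section II defines the barrier, states the theorem, and treats symmetric matrices. Section III bounds the decay rate of an arbitrary game. Section IV constructs the example, and Section V discusses the outcome.

## II. Population Dynamics and the Extinction Barrier

Let $\mathbf A$ be an $s\times s$ matrix with $|A_{ij}|\le1$, let $0<\lambda\le1$, and let $n^*$ be an integer. For population numbers $\mathbf n$, put $\mathbf y=\mathbf n/n^*$, $y=\sum_iy_i$ and $\mathbf x=\mathbf y/y$. As in [2], an individual of phenotype $i$ gives birth and dies at positive rates $b_i(\mathbf y)$ and $d_i(\mathbf y)$, with

$$b_i-d_i=\lambda[(\mathbf{Ax})_i-\mathbf{xAx}]+1-y. \tag{1}$$

We allow any decomposition that satisfies two conditions with a fixed constant $\kappa$:

* $b_i\le\kappa$ everywhere;
* for $1/2\le y\le2$, both rates are Lipschitz and lie in $[1/\kappa,\kappa]$.

An example is $b_i=2+\lambda(\mathbf{Ax})_i$ and $d_i=1+y+\lambda\mathbf{xAx}$.

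Let $T$ be the first time at which a phenotype is absent. Define

$$E^*=\limsup_{t\to\infty}\frac{\log\mathrm P(T>t)}t,\qquad S_+=\limsup_{n^*\to\infty}\frac{-\log|E^*|}{\lambda n^*},$$

and define $S_-$ with the lower limit in $n^*$. By irreducibility, $E^*$ does not depend on the initial coexistence state. Our bounds also hold for the eigenvalue of any quasi-stationary distribution. Indeed, such a distribution charges every coexistence state, and our lower bounds on extinction probabilities are uniform in the initial state.

**Theorem.** *Under these assumptions there are constants $C$ and $s_0$, depending only on $\kappa$, such that the following hold.*

*(a) For $s\ge s_0$, every game has $S_+\le Cs^{-3/2}(\log s)^{5/2}$.*

*(b) For every $\epsilon>0$ and every $s\ge s_1(\epsilon,\kappa)$, there is a matrix with $S_-\ge s^{-3/2-\epsilon}$ for all $\lambda$ and all allowed decompositions.*

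*(c) If $s\ge2$ and $\mathbf A=\mathbf A^T$, then $S_+\le Cs^{-2}$.*

We use the large deviation principle for jump processes [9]. Write a path as $\dot y_i=y_i(b_i-d_i+U_i)$. Its action is $\mathcal I=\int\sum_iy_i\ell_i(U_i)\,dt$, where $\ell_i$ is the Legendre transform of $b_i(e^p-1-p)+d_i(e^{-p}-1+p)$. Hence

$$c\min(U^2,|U|)\le\ell_i(U)\le CU^2. \tag{2}$$

The principle applies on a fixed time interval, within compact subsets of $\{y_i>0,\ 1/2<y<2\}$, and for any convergent sequence of initial states. A neighborhood of a path has probability at least $e^{-n^*(\mathcal I+o(1))}$. A closed set of paths has probability at most $e^{-n^*(\inf\mathcal I-o(1))}$.

For upper bounds on the barrier it suffices to study frequencies. Measure time in units of $1/\lambda$ and consider

$$\frac d{dt}\log x_i=(\mathbf{Ax})_i+U_i-\chi(t),\qquad \mathcal A=\int\sum_ix_iU_i^2\,dt, \tag{3}$$

where $\chi$ maintains the normalization. We call $\mathcal A$ the cost.

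*If every interior point can be steered arbitrarily close to the boundary at cost at most $\mathcal A_0$, then $S_+\le C\mathcal A_0$.*

To see this, start from any state. The total number $n$ has drift $n(1-y)$, so Jensen's inequality gives $\langle y(1)\rangle<2$. The drift of $|n-n^*|$ is at most $-1/2$ unless $n\in\{0,n^*\}$. With probability at least $1/4$, this set is therefore reached by time $1+12n^*$.

From $n=n^*$, follow a path (3) until some $x_i<\delta$. Subtracting the mean from $U$ lowers the cost and keeps $y=1$, so the action is at most $C\lambda\mathcal A_0$. Compactness makes the resulting probability bound uniform in the starting composition.

Finally, let the at most $2\delta n^*$ individuals of phenotype $i$ die childless within one unit of time. By the bounds on the rates, this has probability at least $e^{-C\delta n^*}-e^{-cn^*}$. The second term is the exponential martingale bound for $y$ to leave $[1/2,2]$, and $c$ is independent of $\delta$. For small $\delta$ we obtain, from every state,

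$$\mathrm P(T\le Cn^*)\ge e^{-n^*(C\lambda\mathcal A_0+C\delta+o(1))}.$$

The Markov property and $\delta\to0$ give the claim.

We can now prove (c). For symmetric $\mathbf A$, the mean payoff $\varphi=\mathbf{xAx}$ obeys $\dot\varphi=2\sum_ix_i[(\mathbf{Ax})_i-\varphi]^2$. An orbit that stays away from the boundary thus accumulates at an interior rest point $\mathbf x^*$. We have $\varphi=\varphi^*+(\mathbf x-\mathbf x^*)\mathbf A(\mathbf x-\mathbf x^*)$, and all interior rest points share the value $\varphi^*$. There are three cases.

* If $\varphi>\varphi^*$ somewhere, an arbitrarily small displacement from $\mathbf x^*$ gives an orbit that approaches the boundary.
* If $\varphi\le\varphi^*$ with equality at a second point, a line of rest points leads to the boundary. Moving slowly along it costs arbitrarily little.
* Otherwise $\mathbf x^*$ attracts the whole interior [1]. Transfer almost all of its smallest frequency to another phenotype. This lowers $\varphi$ by at most $4/s^2$. Traversing the orbit of the new point backwards costs twice that amount.

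## III. The Decay Rate of an Arbitrary Game

Removing a phenotype of mean frequency $1/s$ over a time $\tau$ costs about $1/(s\tau)$, provided the rest of the population does not react. We show that the reaction can be contained at a comparable cost for $\tau$ almost as large as $\sqrt s$.

Let $\mathbf x(t)$ be the uncontrolled orbit of an interior point. Put

$$\Lambda=\lceil2\log_2s\rceil,\qquad \tau=c_1\sqrt s\,\Lambda^{-5/2},$$

with a small constant $c_1$, and take $s$ so large that $\tau\ge1$. All constants in this section are absolute. For vector functions on $[0,\tau]$, define

$$(Jf)_k=\sum_jA_{kj}x_jf_j,\qquad \|f\|^2=\int\sum_j(x_j+1/s)f_j^2\,dt .$$

A *response* to a source $v$ is a pair $(w,u)$ with

$$\dot w=J(w+v)+u,\qquad w(0)=w(\tau)=0. \tag{4}$$

Here $w$ will be the change in the logarithms of the abundances, and $u$ a control.

Let $I$ range over the dyadic subintervals of $[0,\tau]$ of generations $0,\dots,\Lambda-1$. Their endpoints and midpoints form the *grid*. Let $\phi_I$ be the tent function of height one on $I$. For a scalar function $f$, let $\alpha_I(f)^2$ be the sum of its squares at the endpoints and midpoint of $I$. Let $\beta_I(f)^2$ be the sum of its squared increments over the two halves of $I$.

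Given weights $p_{Ij}\ge1/(2s)$ with $\sum_jp_{Ij}=1$, put

$$N(w)^2=\sum_{I,j}p_{Ij}\Big[\frac{|I|}\tau\alpha_I(w_j)^2+\beta_I(w_j)^2\Big].$$

The *size* of a response is the seminorm $(N(w)^2+\tau\|u\|^2)^{1/2}$. Let $c_p(v)$ be the infimum of the sizes of the responses to $v$.

### A. The linear estimate

*For every choice of weights and every $I$,*

$$\sum_jc_p(\phi_Ie_j)\le C\Lambda\sqrt{\tau|I|}. \tag{5}$$

Write $I=[t_0,t_0+\ell]$. For $f$ supported in $I$, define

$$Kf(t)=\int_{t_0}^t\big(Jf-\overline{Jf}\big)\,dt'$$

on $I$, and $Kf=0$ elsewhere. The bar denotes the time average over $I$. By the Cauchy–Schwarz inequality and $\sum_jx_j=1$, the linear functionals

$$(Kf)_k(t),\qquad (Kf)_k(t)-(Kf)_k(t'),\qquad \overline{(Jf)_k} \tag{6}$$

have squared norms at most $\ell$, $|t-t'|$ and $1/\ell$, respectively.

The first bound shows that $K$ has squared Hilbert–Schmidt norm at most $2\ell^2$. Hence there is an orthogonal projection $\Pi$ of corank at most $8\ell^2$ with $\|K\Pi\|\le1/2$. In other words, only $O(\ell^2)$ modes can react strongly within a time $\ell$.

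Equip $\mathbb R^s$ with the norm $\|z\|_I^2=\sum_jm_jz_j^2$, where

$$m_j=\int_I(x_j+1/s)\,dt+\ell N(\phi_Ie_j)^2 .$$

Each generation contributes at most $5$ to $\sum_jN(\phi_Ie_j)^2$, so $\sum_jm_j\le7\Lambda\ell$.

Put $\eta(z)=(1-K\Pi)^{-1}\phi_Iz$, so that $\|\eta(z)\|\le2\|z\|_I$. The subspace $Z=\{z:\Pi\eta(z)=\eta(z)\}$ has codimension at most $8\ell^2$. We define a response to $\phi_Iz$, linear in $z$, separately on $Z$ and on its orthogonal complement.

For $z\in Z$ we have $\eta=K\eta+\phi_Iz$. Take $w=K\eta$ and $u=-\overline{J\eta}\,1_I$. The squared size is a positive combination of squares of the functionals (6). Its trace on $Z$ is therefore at most

$$4\Big[\sum_{I'}\Big(\frac{3\ell|I'|}\tau+|I'|\Big)+2\tau\Big]\le24\Lambda\tau .$$

For $z\perp Z$, take $w=-\phi_Iz$ and $u=\dot w$. The squared size is at most $(1/\ell+4\tau/\ell^2)\|z\|_I^2$. Its trace on $Z^\perp$ is at most $40\tau$.

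Evaluating the total trace in the orthonormal basis $e_j/\sqrt{m_j}$ gives $\sum_jc_p(\phi_Ie_j)^2/m_j\le64\Lambda\tau$. The Cauchy–Schwarz inequality now yields (5).

### B. Choice of weights

Estimate (5) controls only the average phenotype. Exceptional ones are handled by self-consistent weights, a device in the spirit of Lewis [10].

The function $p\mapsto c_p(v)$ is continuous, because the weights are bounded below. With the constant $C$ of (5), set

$$p'_{Ij}=\frac1{2s}+\frac{c_p(\phi_Ie_j)}{2C\Lambda\sqrt{\tau|I|}}+\delta_I,$$

where $\delta_I\ge0$ makes the sum over $j$ equal to one. By Brouwer's theorem, $p\mapsto p'$ has a fixed point. We use these weights from now on. For every $I$ and $j$, fix a response $(w^{Ij},u^{Ij})$ to $\phi_Ie_j$ of size at most

$$C\Lambda\sqrt{\tau|I|}\,p_{Ij}. \tag{7}$$

By averaging, some phenotype $i$ satisfies

$$\frac1\Lambda\sum_I\frac{|I|}\tau p_{Ii}+\frac1\tau\int_0^\tau x_i\,dt\le\frac2s. \tag{8}$$

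This is the phenotype we remove.

### C. The nonlinear problem

Put $\rho_i=(1-\phi_{[0,\tau]})^2$, and $\rho_j=1$ for $j\ne i$. We look for unnormalized abundances

$$X_j=x_j\rho_je^{w_j}=x_j(1+w_j+v_j),\qquad v_j=\rho_je^{w_j}-1-w_j. \tag{9}$$

Consider the convex compact set of grid functions $w$ that vanish at both ends and satisfy $N(w)\le r=(2s\Lambda)^{-1/2}$. Each grid value is a sum of at most $\Lambda$ dyadic increments. Therefore $w_j(t)^2\le2s\Lambda N(w)^2\le1$ on the grid.

Let $\tilde v=\sum_{I,j}v_{Ij}\phi_Ie_j$ be the piecewise linear interpolant of the grid values of $v$. The coefficient $v_{Ij}$ is the value of $v_j$ at the midpoint of $I$ minus its mean at the endpoints. Consequently,

$$|v_{Ij}|\le C\alpha_I(w_j)\beta_I(w_j)+C\delta_{ij}\big[\beta_I(w_i)+|I|/\tau\big].$$

With (8), this gives

$$\sum_{I,j}\sqrt{|I|/\tau}\;p_{Ij}|v_{Ij}|\le C\big(r^2+r\sqrt{\Lambda/s}+\Lambda/s\big)\le C\Lambda/s .$$

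By (7), the response $\sum v_{Ij}(w^{Ij},u^{Ij})$ to $\tilde v$ has size at most $C\Lambda^2\tau/s$. This is at most $r$ when $c_1$ is small.

The grid values of this response depend continuously on those of $w$. A second use of Brouwer's theorem gives a response $(w,u)$ to $\tilde v$ whose own grid values generate $\tilde v$. It satisfies $\|u\|^2\le1/(s\tau)$.

The grid spacing is at most $\tau/s^2$. Between neighboring grid points we thus have $\int|u_k|\,dt\le1/s$. Equation (4) and Gronwall's inequality show that $w$ varies there by $O(1/s)$. Hence $|v_j-\tilde v_j|\le C/s$ at all times.

Differentiating (9) for $t<\tau/2$ gives

$$\frac d{dt}\log X_j=(\mathbf AX)_j+U_j-\mathbf{xAx},\qquad U=\dot\rho/\rho+u+J(\tilde v-v).$$

Since $\dot\rho_i^2/\rho_i=16/\tau^2$, inequality (8) implies

$$\int\sum_jX_jU_j^2\,dt\le C\Big(\frac1{s\tau}+\frac\tau{s^2}\Big)\le\frac C{s\tau}.$$

We have $X(0)=\mathbf x(0)$ and $X_i(\tau/2)=0$. From (8) and $|\dot x_i/x_i|\le2$ we get $x_i\le1/2$ for large $s$. So $\Sigma=\sum_jX_j$ is bounded above and below by positive constants. In the time $dt'=\Sigma\,dt$, the frequencies $X/\Sigma$ solve (3) with control $U/\Sigma$. Their cost is at most $C/(s\tau)$, which proves (a).

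## IV. The Clock Game

The idea of the example is as follows. Among $m$ rare phenotypes, self-limitation acts at rate $1/m$. Couplings through an orthogonal matrix with small entries act at the much larger rate $m^{-1/2}$, but they preserve volume. A volume-preserving field can nevertheless damp deviations that are concentrated on a few phenotypes. The model is the divergence-free field

$$\dot z_i=-z_i^3+\frac3{m+2}\|z\|_2^2\,z_i .$$

Its expansion rate is at most $3m^{-1/2}\|z\|_4^2$ in the fast time unit, which self-limitation can absorb. We produce a field of this kind by letting a fixed number of abundant phenotypes, the *clock*, modulate all the others.

Fix a small $\epsilon>0$. Constants $c,C$ may now depend on $\epsilon$ and $\kappa$, but not on $m$ or $\lambda$. The symbol $C_0$ denotes absolute constants. Products and exponentials of vectors are taken entry by entry, and $\|\cdot\|$ is the Euclidean norm.

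### A. The payoff matrix

Let $m$ be large and even, and put $\gamma=m^{-1/2}$. The real Fourier matrix

$$F_{ij}=\gamma[\cos(2\pi ij/m)+\sin(2\pi ij/m)]$$

is symmetric and orthogonal.

For fixed $k\ge3$, Friedman's theorem [11] states that a sum of $k$ random perfect matchings has, with probability tending to one, all nontrivial eigenvalues of modulus at most $2\sqrt{k-1}+1$. We may therefore choose $k=k(\epsilon)$ matching matrices $\pi$ whose average $P$ satisfies

$$\|P-P_0\|_{2\to2}\le\epsilon^2,\qquad \|P-P_0\|_{4\to4}\le2\epsilon. \tag{10}$$

Here $P_0=\mathbf 1\mathbf 1^T/m$. The second bound follows from the first by interpolation with $\ell^\infty$.

Orient each matching, so that $\pi=\sigma+\sigma^T$ and $\sigma^2=0$. List the identity and all matrices $1\pm\sigma$ and $1\pm\sigma^T$ as $V_1,\dots,V_r$, where $r=4k+1$.

We use $2r$ groups of $m$ phenotypes, called *registers* and labelled $q_l,p_l$ with $l\in\mathbb Z_r$. Put $R_{q_l}=V_l$ and $R_{p_l}=V_lF$. Define a $2r\times2r$ matrix $\Gamma$ by

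$$\Gamma e_{q_l}=e_{p_l},\qquad \Gamma e_{p_l}=-e_{q_l}+\eta e_{q_{l+1}},$$

with a small fixed $\eta>0$. Since $\Gamma$ couples only $q$ registers with $p$ registers, all entries of the blocks

$$M_{ab}=\Gamma_{ab}R_aR_b^{-1}-\gamma\delta_{ab}$$

are $O(\gamma)$.

The clock will be an autonomous Lotka–Volterra system, independent of $m$, that includes one species $\theta_a$ for each register. The register abundances $X_a\in\mathbb R^m$ obey

$$\frac d{dt}\log X_a=\frac{\dot\theta_a}{\theta_a}\mathbf 1+\sum_bM_{ab}(mX_b-\theta_b\mathbf 1). \tag{11}$$

Here $\dot\theta_a/\theta_a$ stands for its affine expression in the clock species. The whole system is thus of Lotka–Volterra form, with coefficients bounded by $C_1\sqrt m$.

We turn it into a game by Hofbauer's transformation [12]. Add a phenotype $0$ whose payoffs vanish. Divide all coefficients by $C_1\sqrt m$ and use them as payoffs, the constant terms being payoffs against phenotype $0$. Then $|A_{ij}|\le1$. The ratios $x_j/x_0$ solve the Lotka–Volterra system, whose time advances at the rate $\lambda x_0/(C_1\sqrt m)$.

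Write $mX_a=\theta_a\exp(R_a\zeta_a)$. Equation (11) becomes

$$\dot\zeta_a=\sum_b(\Gamma_{ab}-\gamma\delta_{ab})\,\theta_b\Big(\zeta_b+\tfrac12\zeta_b\circ_b\zeta_b+\tfrac16\zeta_b\circ_b\zeta_b\circ_b\zeta_b+\cdots\Big), \tag{12}$$

where $u\circ_bv=R_b^{-1}(R_bu\cdot R_bv)$. We also write $q_l,p_l$ for the corresponding components of $\zeta$. Define a norm and a convex potential by

$$|\zeta|^4=\sum_l\Big(\|q_l^2+p_l^2\|^2+\|(Fq_l)^2+(Fp_l)^2\|^2\Big),\qquad W=\tfrac14|\zeta|^4 .$$

For a single register, $|u|^4=\|u\|_4^4+\|Fu\|_4^4$. Let $|\cdot|_*$ be the dual norm. We have $|\zeta|\le2\|\zeta\|\le4|\zeta|_*$ and $\|\zeta\|\le Cm^{1/4}|\zeta|$. The matrices $V_l^{\pm1}$ have norm at most $2$ on every $\ell^p$, so Hölder's inequality gives

$$\|u\circ_bv\|\le C_0|u|\,|v|,\qquad |u\circ_bv|_*\le C_0|u|\,\|v\|. \tag{13}$$

### B. The cubic force

Call a quadratic field *admissible* if it has the form $\sum_bQ_b$, where $Q_b$ is a divergence-free quadratic field on $\mathbb R^{2r}$, evaluated on registers with the product $\circ_b$. For $V=1+t\sigma$ one computes

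$$V^{-1}(Vu\cdot Vv)=uv+t(u\,\sigma v+v\,\sigma u)+(t^2-t)\,\sigma(uv).$$

The products $\circ_b$ therefore span both $\pi(uv)$ and $u\,\pi v+v\,\pi u$. Applying these to the divergence-free fields $(0,q^2)$ and $(qp,-p^2/2)$ on a pair $(q,p)=(q_l,p_l)$, we get the admissible fields

$$Q=\big(0,\ \pi(q^2)\big),\qquad \tilde Q=\big(q\,\pi p+p\,\pi q,\ -p\,\pi p\big).$$

With a prime denoting the derivative, their bracket $\tilde Q'Q-Q'\tilde Q$ is

$$\big(q^3+\pi(q^3),\ -q^2p-\pi(q^2p)-2p\,\pi(q^2)-2q\,\pi(qp)\big). \tag{14}$$

Average (14) over the matchings and over rotations of the $(q,p)$ plane. The part $(q^3,-q^2p)$ becomes $\frac14(q^2+p^2)(q,p)$. Multiply by four, sum over $l$, and add the conjugate by $F$, which uses the products of the $p$ registers. Call the result $\Psi$.

Admissible fields form a finite-dimensional space. So $\Psi$ is a finite sum of brackets of admissible fields, with coefficients independent of $m$.

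The difference $\Psi-\nabla W$ consists of terms $uP(vw)$ and $P(uvw)$, and their conjugates by $F$. In each term $u,v,w\in\{q_l,p_l\}$, and the coefficients are absolute constants. Split $P=(P-P_0)+P_0$. By (10) and Hölder's inequality,

$$\Psi=\nabla W+f+g,\qquad |f|_*\le C_0\epsilon|\zeta|^3,\qquad \|g\|\le C\gamma|\zeta|^2\|\zeta\|. \tag{15}$$

### C. The schedule

For the moment, set $\gamma=0$ in (12) and prescribe a schedule $\theta(t)\ge0$ on a finite interval. Let $L(t)\in SL_{2r}$ be the propagator of the linearized equation. Expand the final map as $L\zeta+\Phi_2(\zeta)+\Phi_3(\zeta)+\cdots$, and put

$$D=\int L(t)^{-1}\operatorname{diag}(\theta)\,L(t)\,dt .$$

We regard $\Phi_2$ and $\Phi_3$ as arrays of coefficients of formal monomials in the products $\circ_b$. These arrays are independent of $m$ and continuous in $\theta\in L^1$.

*For every $\delta>0$ there is a clock with a linearly stable periodic orbit such that, over two periods,*

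$$L=1,\qquad \Phi_2=0,\qquad \Phi_3=-G(\Psi+\Psi_1),\qquad D+D^T>0. \tag{16}$$

*Here $G>0$, and all coefficients of $\Psi_1$ are less than $\delta$ in modulus.*

We first find a schedule, using cone arguments of the kind introduced by Jurdjevic and Kupka [13]. A *pulse* has one $\theta_b$ equal to one and the others zero. A *word* is a finite sequence of pulses.

*Linear parts.* A pulse of length $t$ has linear part $1+t\Gamma_b$, where $\Gamma_b=\Gamma e_be_b^T$. Let $w_\beta$ consist of three repetitions of a $q_l$ pulse of length $1/\beta$ followed by a $p_l$ pulse of length $3\beta$. One repetition fixes the subspace $q_l=p_l=0$. On the complementary plane spanned by $\Gamma e_{q_l}$ and $\Gamma e_{p_l}$, it has determinant $1$ and trace $-1$. Hence $w_\beta$ has $L=1$. Every pulse can thus be inverted, and the linear parts of words form a group.

Its Lie algebra contains all $\Gamma_b$ and $\eta^{-1}[\Gamma_{q_{l+1}},\Gamma_{p_l}]=e_{p_{l+1}}e_{p_l}^T$. At $\eta=0$ these are, up to sign, the elementary matrices along the edges of a strongly connected graph. They generate $\mathfrak{sl}_{2r}$, and this remains true for small $\eta>0$. So every $L\in SL_{2r}$ belongs to a word.

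*Quadratic parts.* For a word with $L=1$, the part of $\Phi_2$ that carries the product $\circ_b$ is

$$Q_b(\zeta)=\tfrac12\int\theta_b\,L(t)^{-1}\Gamma e_b\,\big(e_b^TL(t)\zeta\big)^2dt .$$

It is divergence-free because $\Gamma_{bb}=0$. Let $\mathcal V$ be the closed cone generated by the arrays $(Q_b)$ of these words.

Concatenation adds the arrays, so $\mathcal V$ is convex. Placing a high power of a word between two fixed words with inverse linear parts shows that $\mathcal V$ is invariant under conjugation by $SL_{2r}$. The element $-1$ reverses quadratic fields. Hence $\mathcal V$ is a linear space, invariant under all matrices of positive determinant.

The word $w_1$ has two components, $Q_q$ and $Q_p$. On the plane above, each is the Hamiltonian field of a nonzero multiple of $\ell_1^3+\ell_2^3+\ell_3^3$. The nonzero linear forms $\ell_j$ are the values of the active coordinate during its three pulses. They sum to zero, so the cubic equals $3\ell_1\ell_2\ell_3\ne0$.

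Rescaling the direction $\Gamma e_{p_l}$ by $\beta$ turns the array of $w_\beta$ into $(\beta Q_q,Q_p)$. Thus $\mathcal V$ contains $(Q_q,0)$ and $(0,Q_p)$. Divergence-free quadratic fields form an irreducible representation of $SL_{2r}$. Therefore $\mathcal V$ contains every admissible field.

*Exact cancellation.* If a schedule has $L=-1$, running it twice gives the map

$$\zeta-2\Phi_3-\Phi_2'\Phi_2+\cdots, \tag{17}$$

which has no quadratic part.

*Damping.* The matrix $D$ is additive over words with $L=\pm1$, and its trace is positive. As before, the closed cone generated by its values on words with $L=1$ is convex and invariant under conjugation. Averaging over $SO_{2r}$ shows that this cone contains the identity. So some word with $L=1$ has $D+D^T>0$. Take a high power of it, append a word with $L=-1$, and run the result twice. This gives a word $w_0$ with $L=1$, $\Phi_2=0$ and $D+D^T>0$.

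*Cubic parts.* When two maps with $L=1$ and quadratic parts $Q,\tilde Q$ are composed, their cubic parts add and acquire the extra term $\tilde Q'Q$. Write $-\Psi$ as a sum of brackets $[Q,\tilde Q]$. For each bracket, approximate $Q,\tilde Q,-Q,-\tilde Q$ within $\delta$ by positive multiples of the quadratic parts of four words. Run these words in turn, repeating a word with multiplier $\mu$ exactly $\lfloor\mu j\rfloor$ times. For large $j$, the composition rule gives

$$L=1,\qquad \Phi_2=O(\delta j),\qquad \Phi_3=-j^2(\Psi+O(\delta)).$$

At fixed $\delta$ we also have $D=O(j)$. Append $O(j)$ copies of $w_0$ to make $D+D^T\ge j$. This leaves $\Phi_2$ unchanged and alters $\Phi_3$ only by $O(j)$. Finally, append a fixed word with $L=-1$. By (17), the whole word, run twice, satisfies (16) with $G=2j^2$, after renaming $\delta$.

The conjugates of $\Gamma_{q_1}$ span $\mathfrak{sl}_{2r}$. Choose a basis of conjugates $g^{-1}\Gamma_{q_1}g$. In the last word, include words with linear parts $g^{-1}(1-\Gamma_{q_1})(1+h\Gamma_{q_1})g$, each with its own pulse height $h=1$. Varying these heights then maps a small ball diffeomorphically onto a neighborhood of $L=-1$ in $SL_{2r}$.

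### D. The clock

We now generate the schedule autonomously. Start with five species $Z=\mathbf 1+u$ obeying $\dot u=(\mathbf 1+u)\,\Omega u$. Let $\Omega$ be the real circulant matrix with eigenvalues $\alpha\pm\mathrm i$ on the Fourier modes $\pm1$, and $-1$ on the other three.

At $\alpha=0$, the center manifold has $\hat u_0=0$ and $\hat u_2=\mathrm i\hat u_1^2/(1+2\mathrm i)$ to second order. Hence

$$\dot{\hat u}_1=\mathrm i\hat u_1-\tfrac15(1+3\mathrm i)|\hat u_1|^2\hat u_1+\cdots .$$

The Hopf bifurcation is supercritical, so there is a linearly stable cycle for small $\alpha>0$. Rescale time so that its period is the length of our word.

We may add species $\dot Y=Y(\psi-\beta Y)$, where $\beta>0$ and $\psi$ is an affine function of earlier species with positive mean on the cycle. The equation for $1/Y$ is linear. It has a unique positive periodic solution, which is exponentially stable and continuous in $\psi$. The enlarged cycle therefore remains linearly stable.

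Take $\psi=\beta+\frac d{dt}\log\mathcal M$, where $\mathcal M$ is a monomial in $Z$. This is affine in $Z$, an observation familiar from [14]. Then $h=\mathcal M/Y$ obeys $\dot h=\beta(\mathcal M-h)$. As $\beta\to0$, $Y$ tends uniformly to a positive multiple of $\mathcal M$. By the Weierstrass theorem, linear combinations of such species approximate every continuous function on the cycle.

Given a smooth positive periodic function $\vartheta$, choose such a combination $\psi$ close to $\dot\vartheta/\vartheta+\vartheta$. The species $\dot\theta=\theta(\psi-\theta)$ then approximates $\vartheta$. In this way every schedule can be approximated in $L^1$.

A finite partition of unity makes the approximation uniform and continuous over the small ball of pulse heights. By Brouwer's theorem, some member of the approximating family has exactly $L=-1$. Equation (17) and continuity now prove (16).

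### E. Two periods of the full dynamics

Choose $\delta$ so small that $|\Psi_1(\zeta)|_*\le\epsilon|\zeta|^3$, which is possible by (13). Fix the resulting clock. Restore $\gamma$ in (12), and add a forcing whose Euclidean norm has a small time integral $\nu$. Start from $|\zeta|\le a_0$, where $a_0$ is a small constant.

Work with $\xi(t)=L(t)^{-1}\zeta(t)$. By (13), the nonlinear part of the equation has Euclidean norm $O(|\xi|^2)$ and Euclidean Lipschitz constant $O(|\xi|)$. Every monomial of degree $j\ge3$ has dual norm at most $(C|\xi|)^j$.

Without damping or forcing, Picard iteration gives $\|\xi-\zeta\|\le C|\zeta|^2$. Inserting this bound and using (13), the remainder after the quadratic term has dual norm $O(|\zeta|^3)$. Inserting once more, the remainder after the cubic term has dual norm $O(|\zeta|^4)$.

Damping and forcing change $\xi$ by $O(\gamma\|\zeta\|+\nu)$ in Euclidean norm, by Gronwall's inequality. Since $\gamma\|\zeta\|\le C|\zeta|$, the norm $|\xi|$ stays below $C(|\zeta|+\nu)$ throughout. Substituting into the integral equation shows that the final change is

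$$-\gamma D\zeta+O\big(\gamma(|\zeta|+\gamma)\|\zeta\|+\nu\big).$$

Combine this with (15) and (16), and count double periods by an integer $t$. For small $a_0$ we obtain

$$\zeta_{t+1}=\zeta_t-G\,[\nabla W(\zeta_t)+f_t]-\gamma D\zeta_t+g_t, \tag{18}$$

$$|f_t|_*\le C_0\epsilon|\zeta_t|^3,\qquad \|g_t\|\le C\gamma(a_0+\gamma)\|\zeta_t\|+C\nu_t .$$

### F. The barrier

Let $\mathcal O$ be the open set where $|\zeta|<1$, $|y-1|<1/4$, and the clock lies within a fixed small distance of its cycle. In $\mathcal O$, the register phenotypes have $y_i\asymp1/m$ and all others have $y_i\asymp1$. One period takes $O(\sqrt m/\lambda)$ units of the original time.

Let $\mathcal G$ be a very small open ball around a point of the periodic orbit $\zeta=0$, $y=1$. Consider a path starting in $\overline{\mathcal G}$ with action

$$\mathcal I\le\lambda m^{-3/2}B,\qquad B\ll1. \tag{19}$$

If it reaches the boundary of $\mathcal O$, set $U=0$ from then on. We show that this never happens for a suitable $B$.

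*The forcing.* Cut the path into steps at crossings of a transversal section of the clock, about two periods apart. Let $\omega_t$ be the integral of $\|U^{\rm registers}\|+\sqrt m\,\|U^{\rm others}\|$, in the original time, over the three periods after the start of step $t$. Count the initial displacement as a negligible addition to $\omega_0$, so that $\zeta_0=0$.

Separate the components with $|U_i|\le1$ from the rest. By (2) and the Cauchy–Schwarz inequality,

$$\sum_t\omega_t^2\le C\big(m^{3/2}\mathcal I/\lambda+m^2\mathcal I^2+B\big)\le CB .$$

Let $\delta_t$ be the displacement of the clock at the start of step $t$. Its deviation during the step, and the error in its return time, are $O(\delta_t+\gamma\omega_t)$. Linear stability gives $\delta_{t+1}\le(1-c)\delta_t+C\gamma\omega_t$ in a suitable norm.

The direct forcing on $R_a\zeta_a$ is $U_a-U_{\theta_a}\mathbf 1$. The errors of the clock add a forcing of order $(\delta_t+\gamma\omega_t)m^{1/4}$. Thus (18) holds with $\nu_t=C(\omega_t+\delta_t/\gamma)$, and

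$$\sum_t\nu_t^2\le CB .$$

Similarly, $\dot y=y(1-y)+\sum_iy_iU_i$ and (2) show that $y$ stays close to $1$, with square-summable deviations at the ends of the steps.

*Bound on the average.* Suppose $|\zeta_t|\le a_0$ for all $t\le t_1$, and write $W_t=W(\zeta_t)$. Square (18) and use $\langle\zeta,\nabla W\rangle=4W$ and $D+D^T>0$. For small $a_0$ and large $m$,

$$\|\zeta_{t+1}\|^2\le\|\zeta_t\|^2-cW_t-c\gamma\|\zeta_t\|^2+C\nu_t^2/\gamma .$$

Sum over $t\le t_1$ and put $h_t=g_t-\gamma D\zeta_t$. We obtain

$$\sum_tW_t\le CB\sqrt m,\qquad \sum_t\|h_t\|^2\le CB. \tag{20}$$

*Bound on the last step.* We adapt the suffix-averaging argument of Shamir and Zhang [15]. Put $\zeta_t=h_t=0$ for $t<0$. For $j\ge1$, let $t'=t_1-j+1$, and let $\overline W_j$ be the mean of $W_t$ over $t'\le t\le t_1$. Put $\Delta_t=\zeta_t-\zeta_{t'}$.

Convexity gives $\langle\Delta_t,\nabla W(\zeta_t)\rangle\ge W_t-W_{t'}$. Young's inequality gives $|\langle\Delta_t,f_t\rangle|\le C_0\epsilon(W_t+W_{t'})$. The square of the cubic term in (18) is at most $Ca_0^2W_t\le\epsilon GW_t$. Therefore

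$$\|\Delta_{t+1}\|^2\le\Big(1+\frac\epsilon j\Big)\|\Delta_t\|^2-2G\big[(1-C_0\epsilon)W_t-(1+C_0\epsilon)W_{t'}\big]+Cj\|h_t\|^2 .$$

Iterate this $j$ times from $\Delta_{t'}=0$. The accumulated factors lie between $1$ and $e^\epsilon$, and the left side is nonnegative. Hence

$$(1-C_0\epsilon)\overline W_j\le W_{t'}+CB .$$

Substituting $W_{t'}=j\overline W_j-(j-1)\overline W_{j-1}$ gives, for $j\ge2$,

$$\overline W_{j-1}\le\Big(1+\frac{C_0\epsilon}{j-1}\Big)\overline W_j+\frac{CB}{j-1}.$$

At $j=\lceil\sqrt m\rceil$ we have $\overline W_j\le CB$ by (20). Descending to $j=1$ yields

$$W_{t_1}\le Cm^{C_0\epsilon}B. \tag{21}$$

Now choose $B=cm^{-C_0\epsilon}$ with $c$ small. Then $|\zeta_{t_1}|\le a_0/2$, and (18) gives $|\zeta_{t_1+1}|\le a_0$. By induction, the path never reaches the boundary of $\mathcal O$.

*The eigenvalue.* The deviations of $\zeta$, of the clock, and of $y$ are square summable, uniformly over the paths (19). So there is a time $t_2$, independent of $n^*$, such that each of these paths visits $\mathcal G$ during $[1,t_2]$.

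Apply the large deviation upper bound. From any state in $\mathcal G$, the population stays in $\mathcal O$ and returns to $\mathcal G$ during $[1,t_2]$, except with probability at most

$$\varrho=\exp\big[-n^*\big(\lambda m^{-3/2}B-o(1)\big)\big].$$

The strong Markov property gives $\mathrm P(T>j)\ge(1-\varrho)^j$. Hence $|E^*|\le2\varrho$ and

$$S_-\ge c\,m^{-3/2-C_0\epsilon}.$$

The game has $2rm+O(1)$ phenotypes. Adding fewer than $4r$ independent logistic species to the clock produces every large value of $s$. Since $\epsilon$ was arbitrary and $C_0$ is absolute, (b) follows.

## V. Results and Discussion

For matrix games with bounded payoffs, and rates as in Section II, the longest lifetime of a quantum Nash equilibrium is

$$1/|E^*|=\exp\big(\lambda n^*\,s^{-3/2+o(1)}\big),$$

where $n^*\to\infty$ first and then $s\to\infty$. The exponent $3/2$ does not depend on how fitness is divided into birth and death. No payoff matrix improves on it, whether its classical dynamics is stationary, periodic or chaotic.

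Symmetric matrices fall short of this barrier by a factor of at least $s^{1/2-o(1)}$. In the clock game, all but a bounded number of phenotypes have frequency of order $1/s$ along the entire cycle. Their added protection comes from a nonlinear collective force, which a Gaussian expansion around the cycle would miss.

Three questions remain open. The two bounds differ by a factor $s^{o(1)}$, and we do not know whether the maximum is of order $s^{-3/2}$ exactly. The example uses a stable cycle, and we do not know whether a stable classical Nash equilibrium can be protected equally well. Finally, we have not estimated the size of the clock, so the construction does not say at what number of phenotypes its advantage over symmetric games begins.
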